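\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\bX}{\mathbf X}
\newcommand{\bR}{\mathbf R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Number of Group Tests Needed to Evaluate\\ a Treatment Effect in a Cohort}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooling the specimens of a cohort saves tests, but it can increase the variance of an estimated treatment effect. We determine this trade-off over all testing protocols, including fully adaptive ones with overlapping pools and unlimited retesting. For an error-free assay, attaining the efficiency bound of individual-level data takes exactly as many tests per subject, asymptotically, as diagnosing every subject without error. Coming within a factor $1+\eps$ of that bound can be far cheaper. For a rare infection, about $\log_2(1/\eps)$ tests per infected subject are necessary and sufficient. We give a formula for arbitrary risks and propensity scores. Its error per infected subject is a constant in one direction and doubly logarithmic in the main term in the other. The formula prescribes group sizes, and a halving search with an augmented inverse probability weighted estimator attains it. For assays with false positives and false negatives, the cost per infected subject remains logarithmic, and we find its exact leading constant as $\eps\to0$.
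\end{abstract}

\section{Introduction}

Since \citet{dorfman}, laboratories have pooled specimens in order to diagnose many people with few tests. Pooling is also used when the target is a population quantity. \citet{maung} recently took that quantity to be the average treatment effect (ATE) in an observational cohort. They fix Dorfman's protocol, which retests every member of a positive pool, and prove asymptotic normality of a weighted pseudo-likelihood estimator. The first problem they leave open is how to choose the groups so as to balance the testing budget against precision. Their protocol is only one of many, so the underlying question is how many tests a given precision requires in a given cohort.

Earlier work falls into three groups. The first minimizes the cost of diagnosing everyone \citep{sobelgroll,hwang,ajs}. The second studies prevalence estimation, either under particular retesting schemes \citep{sobelelashoff,chen,brookmeyer} or over designs with disjoint pools \citep{huang}. The third concerns the number $d$ of infected subjects. For estimating $d$ to relative error $\eta$, the term depending on $\eta$ is $O(\eta^{-2})$ in the upper bound of \citet{falahatgar} and $\Omega(\eta^{-1})$ in the lower bound of \citet{bshouty18}. At the statistically relevant scale $\eta\asymp d^{-1/2}$, these have orders $d$ and $\sqrt d$. Closest to our results, \citet{bshouty20} show that finding $d$ exactly, with failure probability $\delta$, takes $(1-o(1))d\log_2\{1/(2\delta)\}$ tests in a large enough population.

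The lower bound for exact counting rests on the need to detect a single additional infection. An efficient statistical estimator faces no such requirement: in a cohort of size $n$, it may miscount by $o(\sqrt n)$. Counting bits is also insufficient, since $O(\log n)$ unrestricted yes-or-no questions would give the efficient estimate to the accuracy needed. A proof must use the form of a pooled test, and it must control the dependence that adaptive, overlapping pools create.

This paper does so through a lower bound on conditional variance. Two conclusions follow. First, full efficiency costs exactly as much as complete diagnosis. Second, the cost of a variance inflation $1+\eps$ has an explicit formula, which is first-order exact whenever it amounts to many tests per infected subject. For a rare infection, each additional test per infected subject essentially halves the excess variance, and no protocol improves on that rate.

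Sections~\ref{sec:data} and~\ref{sec:frame} define protocols and their cost. Section~\ref{sec:cost} states the main results, Section~\ref{sec:proc} gives the matching procedure, and Section~\ref{sec:noise} treats imperfect assays. Section~\ref{sec:num} evaluates the formulas and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Methodology}

\subsection{Group Testing Data}\label{sec:data}

The cohort consists of $n$ independent copies $O_i=(\bX_i,A_i,Y_i)$ of $O\sim P$. Here $\bX$ holds the baseline covariates, $A\in\{0,1\}$ is the treatment, and $Y\in\{0,1\}$ is the unobserved infection status. Let $\cF$ be generated by all covariates, all treatments, and an independent random seed.

A \emph{protocol} selects pools $B_1,B_2,\ldots\subseteq\{1,\ldots,n\}$ and stops after $T$ tests, where $E[T]<\infty$. Each pool, and the decision to stop, may depend on $\cF$ and on all earlier results. Put $N_t=\sum_{i\in B_t}Y_i$. Given the cohort and the past, the result $R_t$ equals $1$ with probability $S_e$ if $N_t>0$, and with probability $1-S_p$ if $N_t=0$. As in \citet{maung}, the sensitivity $S_e$ and specificity $S_p$ are known and there is no dilution. The observed data are $D=(\cF,\bR)$, where $\bR=(R_1,\ldots,R_T)$. Until Section~\ref{sec:noise}, the assay is error-free: $S_e=S_p=1$.

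\subsection{Treatment Evaluation Framework}\label{sec:frame}

Write $\pi_a(\bX)=P(A=a\mid\bX)$ and
\[
\mu=\mu(\bX,A)=P(Y=1\mid\bX,A),\qquad w=\frac{2A-1}{\pi_A(\bX)},\qquad p=P(Y=1).
\]
We assume throughout that $\pi_0,\pi_1,\mu$ and $1-\mu$ are at least some $\nu>0$; this is Condition (A1) of the Appendix. Under consistency and conditional exchangeability, the ATE is $\tau=E[\mu(\bX,1)-\mu(\bX,0)]$. If every $Y_i$ were observed, its efficient influence function and efficiency bound would be \citep{robins,hahn}
\[
\varphi(O)=\mu(\bX,1)-\mu(\bX,0)-\tau+w(Y-\mu),\qquad V=E[\varphi^2].
\]

An estimator $\widehat\tau(D)$ is \emph{regular} if, for every bounded $g$ with $E[g(O)]=0$, the law of $\sqrt n\{\widehat\tau-\tau(P_n)\}$ under $dP_n=(1+g/\sqrt n)\,dP$ converges to a limit that does not depend on $g$. We call the second moment of this limit the asymptotic variance. For $\eps\ge0$, define
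\[
b(\eps)=\inf\ \limsup_{n\to\infty}\frac{E[T]}n ,
\]
where the infimum is over all sequences of protocols that admit a regular estimator with asymptotic variance at most $(1+\eps)V$. Let $b_{\rm diag}$ be the same infimum over protocols that determine $Y_1,\ldots,Y_n$ without error. As usual for locally optimal designs, protocols and estimators may be tuned to $P$. Our lower bounds hold even with this advantage.

\subsection{The Cost of Precision}\label{sec:cost}

The first result shows that an investigator who wants full efficiency saves nothing by giving up individual diagnoses.

\begin{theorem}\label{thm:diag}
We have $b(0)=b_{\rm diag}$. Moreover, $b_{\rm diag}-C_\nu\,\eps^{1/4}\le b(\eps)\le b_{\rm diag}$ for all $\eps\ge0$, where $C_\nu$ depends only on $\nu$.
\end{theorem}

Bounds on the cost of diagnosis therefore transfer to estimation. For instance, $b(0)$ is at least the conditional entropy of $Y$ given $(\bX,A)$, in bits. If $\mu$ is a constant above $(3-\sqrt5)/2$, individual testing is optimal for diagnosis \citep{ungar}, so $b(0)=1$.

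For a rare infection, the cost at a fixed $\eps>0$ can be much smaller. For $s>0$, define
\begin{equation}\label{eq:psi}
m_s=\min\Bigl\{1,\ \mu+\frac{s}{w^2}\Bigr\},\qquad \Psi(s)=E\Bigl[\mu\log_2\frac1{m_s}\Bigr].
\end{equation}

\begin{theorem}\label{thm:front}
For every $\eps>0$, with $s=\eps V/p$,
\[
-4-\log_2\Bigl\{3+\ln\Bigl(1+\frac{\Psi(s)}p\Bigr)\Bigr\}\ \le\ \frac{b(\eps)-\Psi(s)}{p}\ \le\ 3 .
\]
In particular, $b(\eps)/\Psi(s)\to1$ along any sequence of laws and tolerances for which $\Psi(s)/p\to\infty$.
\end{theorem}

The constants do not depend on $\nu$ or on the covariates. Three cases help to interpret the formula.

\begin{enumerate}[(a)]
\item In a balanced trial with constant risk and $\eps\le1$, we have $\Psi(s)=-p\log_2\{p+\eps(1-p)\}$. Hence $b(\eps)\sim p\log_2\{1/\max(p,\eps)\}$ as $p,\eps\to0$.
\item If $\mu\le s/w^2\le1$ almost surely, then $\Psi(s)/p$ is within $1$ of
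\[
\log_2\frac1\eps-\log_2\frac{V/p}{\exp E[\ln w^2\mid Y=1]} .
\]
For a rare infection, the last ratio is close to the arithmetic mean of $w^2$ among the infected divided by its geometric mean. Variable weights thus lower the cost of a given \emph{relative} precision.
\item If $\mu\le1/2$, then $E[\mu w^2]\le2V$. Jensen's inequality gives $b(\eps)\le p\{3+\log_2(1+2/\eps)\}$, however strong the confounding.
\end{enumerate}

The lower bounds concern the part of the efficient score that the tests leave undetermined:
\[
\Delta_n=\frac1n\,E\Bigl[\Var\Bigl(\sum_{i=1}^nw_iY_i\Bigm|D\Bigr)\Bigr].
\]
Every regular estimator has asymptotic variance at least $V+\limsup_n\Delta_n$ (Lemma~\ref{lem:reg}). The lower half of Theorem~\ref{thm:front} comes from the following finite-sample inequality.

\begin{theorem}\label{thm:finite}
For every $n$, every protocol and every $s>0$, the number of tests per infected subject, $\bar t=E[T]/(np)$, satisfies
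\[
\bar t\ \ge\ \frac{\Psi(s)}p-\log_2\Bigl[e^2\Bigl(1+\frac{\Delta_n}{sp}\Bigr)\{3+\ln(1+\bar t)\}\Bigr].
\]
\end{theorem}

\subsection{A Protocol and Estimator Attaining the Bound}\label{sec:proc}

Fix a finite partition of the range of $(\bX,A)$ into strata $c$ with probabilities $P_c>0$. Within stratum $c$, merge consecutive subjects into \emph{cells} of size $k_c$, and drop the fewer than $k_c$ subjects left over. A cell is never split. With $q_c=P(Y=0\mid c)$, it is positive with probability $r_c=1-q_c^{k_c}$.

Let $j_c=\lfloor\log_2(1/r_c)\rfloor$. Test the union of the next $2^{j_c}$ unresolved cells, or of all of them if fewer remain. A negative result resolves these cells. After a positive result, locate one positive cell by halving, and return the cells still unresolved to the queue. Repeat until every cell is resolved. This search is a form of binary splitting \citep{hwang,aldridge}. Searching over merged items was used for exact counting by \citet{bshouty20}.

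Let $Z_i$ be the status of the cell containing subject $i$, and let $\widehat q_c$ be the $k_c$-th root of the proportion of negative cells in stratum $c$. Given estimates $\widehat\mu$ and $\widehat\pi$, with corresponding weights $\widehat w$, set
\begin{equation}\label{eq:est}
\widehat Y_i=1-(1-Z_i)\,\widehat q_c^{\,1-k_c},\qquad
\widehat\tau=\frac1n\sum_i\Bigl[\widehat\mu(\bX_i,1)-\widehat\mu(\bX_i,0)+\widehat w_i\{\widehat Y_i-\widehat\mu(\bX_i,A_i)\}\Bigr].
\end{equation}
The definition is arbitrary on the asymptotically negligible event that a stratum has no negative cell. The pseudo-outcome is that of \citet{delaigle}, applied within strata; see \citet{delaiglehall} for homogeneous pooling in regression. Let $\bar w_c$ and $\sigma_c^2$ be the mean and variance of $w$ among uninfected subjects in stratum $c$, and put $\chi(k,q)=q^2(q^{-k}-1)/k-q(1-q)$.

\begin{theorem}\label{thm:proc}
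Under Conditions (A1)--(A2) of the Appendix, for any fixed strata and cell sizes,
\[
\limsup_n\frac{E[T]}n\le\sum_cP_c\,\frac{r_c}{k_c}\log_2\frac4{r_c},
\]
and $\widehat\tau$ is regular and asymptotically normal with variance
\[
V+\sum_cP_c\bigl\{\bar w_c^2\,\chi(k_c,q_c)+\sigma_c^2\,(q_c^{2-k_c}-q_c)\bigr\}.
\]
\end{theorem}

The upper half of Theorem~\ref{thm:front} follows by taking fine strata and the cell size
\begin{equation}\label{eq:k}
k=\Bigl\lfloor\frac{m_s}{\mu}\Bigr\rfloor=\Bigl\lfloor\min\Bigl\{\frac1\mu,\ 1+\frac{s\,\pi_A(\bX)^2}{\mu}\Bigr\}\Bigr\rfloor .
\end{equation}
Subjects who received an unlikely treatment, or who are at high risk, go into small cells. A poor choice of sizes affects cost and variance, but the estimator remains valid.

\subsection{Imperfect Assays}\label{sec:noise}

Now suppose that $0<1-S_p<S_e<1$. Let $\widetilde b(\eps)$ be the corresponding cost, still measured against the error-free bound $V$, and put
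\[
K=S_e\ln\frac{S_e}{1-S_p}+(1-S_e)\ln\frac{1-S_e}{S_p}.
\]

\begin{theorem}\label{thm:noise}
(i) There is a constant $C$, depending only on $(S_e,S_p)$, such that for every $\eps>0$, with $s=\eps V/p$,
\[
b(\eps)\le\widetilde b(\eps)\le C\,E\bigl[\mu\log_2(2+w^2/s)\bigr].
\]
If $\mu\le1/2$, the right side is at most $Cp\log_2(2+2/\eps)$.

(ii) For fixed $P$, as $\eps\to0$,
\[
\widetilde b(\eps)=\frac pK\ln\frac1\eps+O\Bigl(\ln\ln\frac1\eps\Bigr).
\]
\end{theorem}

The divergence $K$ also governs lower bounds for noisy diagnosis \citep{scarlett,hintze}. We borrow from that work the idea of counting pools with exactly one infected member.

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates the formulas for a balanced trial with constant risk $p$, with the two arms as strata. No simulation is involved. By Theorem~\ref{thm:diag}, the entropy column is a lower bound for every fully efficient protocol. At $p=0.001$, accepting about $5\%$ more variance brings the cost below half of that bound, and to about one twelfth of the cost of Dorfman's protocol. As $p\to0$ at fixed $\eps$, Dorfman's protocol uses about $2\sqrt p$ tests per subject, whereas $b(\eps)=O(p)$.

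\begin{table}[ht]
\centering
\caption{Tests per 1000 subjects with an error-free assay}\label{tab}
\begin{tabular}{cccccc}
\toprule
 & \multicolumn{2}{c}{Full efficiency} & \multicolumn{3}{c}{Procedure of Section~\ref{sec:proc}}\\
$p$ & Dorfman, best size & Entropy & Cell size & Tests (at most) & $\eps$\\
\midrule
0.05 & 426 & 286 & 2 & 262 & 0.026\\
0.01 & 196 & 80.8 & 10 & 51.6 & 0.047\\
0.001 & 62.8 & 11.4 & 100 & 5.14 & 0.051\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

Within a budget proportional to the cohort size, pooled tests cannot count infections accurately without nearly locating them. The lower bounds make this precise. The procedure of Section~\ref{sec:proc} shows that it suffices to locate each infection to within a cell whose expected number of cases is about $m_s$. The proofs apply unchanged to prevalence estimation, with $w\equiv1$ and $V=p(1-p)$.

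Several questions remain. We do not know whether the doubly logarithmic term in Theorem~\ref{thm:front} can be removed. The additive constants are not optimized, and the lower bound there is informative only when $\Psi(s)/p$ exceeds about six. For imperfect assays, we have the leading constant at a fixed law but not when $p$ and $\eps$ vanish together. Finally, limits on pool size or on the number of stages leave all our lower bounds valid, but may raise the attainable cost.

\appendix

\section{Theoretical Results}

We use two conditions.
\begin{enumerate}[({A}1)]
\item \emph{Positivity.} For some $\nu>0$, $\min(\pi_0,\pi_1,\mu,1-\mu)\ge\nu$ almost surely.
\item \emph{Nuisance estimates.} The functions $\widehat\mu\in[0,1]$ and $\widehat\pi_a\ge\nu/2$ are independent of the cohort. Their $L_2(P)$ errors are $o_p(1)$, and the product of the two errors is $o_p(n^{-1/2})$.
\end{enumerate}

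\begin{remark}
Condition (A2) is needed only in Theorem~\ref{thm:proc}. Cross-fitting can replace independence: run the protocol on each half of the cohort and apply the expansion in the proof to each half. When bounding $b(\eps)$ or $\widetilde b(\eps)$, we may take $\widehat\mu=\mu$ and $\widehat\pi=\pi$.
\end{remark}

Write $o_i=\mu_i/(1-\mu_i)$ and $L=\sum_iw_iY_i$, and note that $1\le|w_i|\le1/\nu$. Let $U$ be the set of subjects who belong to no negative pool. A tested pool is \emph{private to $j$} if $j$ is its only infected member. For an uninfected subject $i$, define
\[
d_i=\#\{j:\ j\text{ has a private pool, and all pools private to $j$ contain }i\}.
\]

\subsection{Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
If all $Y_i$ are known, $\tau(P)+n^{-1}\sum_i\varphi(O_i)$ is regular with variance $V$. Hence $b(\eps)\le b_{\rm diag}\le1$.

For the converse, consider protocols admissible for $b(\eps)$. We may assume $E[T]\le2n$. Let $\omega=n^{-1}\sum_iP(Y_i=0,\ i\in U)$. Apply Lemma~\ref{lem:var} given $\cF$, with $v_i=\theta\,\mathrm{sign}(w_i)$ and $\theta=\nu\omega/8$. Since $o_i\ge\nu$ and $(1+o_i)\theta\le1$,
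\begin{equation}\label{eq:omega}
\Delta_n\ge\theta\nu\omega-2\theta^2E[T]/n\ge\nu^2\omega^2/16 .
\end{equation}

We now extend the protocol to a complete diagnosis. If $\omega=0$, then $U$ is already the set of infected subjects. Otherwise put $\eta=\sqrt\omega$ and $\beta_i=P(Y_i=0\mid D)$.

First, test individually every $i\in U$ with $\beta_i>\eta$. This takes at most $n\omega/\eta$ tests on average. Remove from $U$ the subjects found negative, and call the result $U'$. Every infected subject lies in $U'$, so a subject who is the only member of $U'$ in some positive pool is known to be infected. Second, test individually every member of $U'$ who has been neither tested nor certified in this way. Such a subject $i$ is of one of three kinds.
\begin{enumerate}[(a)]
\item Subject $i$ is uninfected. There are at most $n\omega$ of these on average.
\item Subject $i$ is infected and has no private pool in the original protocol. Then changing $Y_i$ to $0$ leaves $\bR$ unchanged. Given $\cF$, this case therefore has probability at most $o_iP(Y_i=0,i\in U\mid\cF)$. There are at most $n\omega/\nu$ of these on average.
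\item Subject $i$ is infected and has a private pool $B_t$. This pool contains another $j\in U'$, who is uninfected and so was not tested in the first step. Thus $B_t$ has two members with $\beta\le\eta$. Given $D$, any pool with two such members has $N_t=1$ with probability at most $2\eta$. Different subjects have different private pools, so there are at most $2\eta E[T]\le4\eta n$ of these on average.
\end{enumerate}
All statuses are now known, at an additional expected cost of at most $(6+1/\nu)\sqrt\omega$ per subject. By \eqref{eq:omega} and Lemma~\ref{lem:reg}(i), $\limsup_n\omega\le4\sqrt{\eps V}/\nu$. Since $V$ is bounded in terms of $\nu$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:front}]
For the lower bound, it suffices to consider protocols with $\limsup_n\bar t<\Psi(s)/p$. Lemma~\ref{lem:reg}(i) gives $\limsup_n\Delta_n\le\eps V=sp$. Now apply Theorem~\ref{thm:finite} and use $\log_2(2e^2)<4$.

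For the upper bound, take $k$ from \eqref{eq:k}. It has finitely many values, and
\begin{equation}\label{eq:kprop}
m_s/2\le k\mu\le1,\qquad(k-1)\mu\le s/w^2 .
\end{equation}
Stratify by the value of $k$ and by a grid on the values of $(\mu,w)$. We have $r_c\le k_c(1-q_c)\le1$, and $r\log_2(4/r)$ increases on $(0,1]$. As the mesh tends to zero, the limit superior of the cost bound in Theorem~\ref{thm:proc} is therefore at most
\[
E\Bigl[\mu\log_2\frac4{k\mu}\Bigr]\le\Psi(s)+3p .
\]
The excess variance tends to $E[w^2\chi(k,1-\mu)]$. With $o=\mu/(1-\mu)$, \eqref{eq:kprop} gives $(k-1)o\le1$. Using $\binom kj\le k(k-1)^{j-1}/j!$, we obtain
\[
\chi(k,1-\mu)=\frac{(1-\mu)^2}k\sum_{j\ge2}\binom kjo^j\le(e-2)(k-1)\mu^2\le(e-2)\frac{s\mu}{w^2}.
\]
The limiting excess is at most $(e-2)\eps V<\eps V$, so every sufficiently fine grid meets the variance requirement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
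We weaken the dependence among the statuses by revealing a random subset of them, as in \citet{montanari}. We then average over the fraction revealed, as in the area theorem of \citet{ashikhmin}.

Fix $\delta\in(0,1)$. Let $Q$ contain each subject with probability $\delta$, independently of each other and of everything else. The protocol does not see $Q$. Put $\cG=\sigma(D,Q,Y_Q)$ and $\rho_i=P(Y_i=1\mid\cG)$. Call a tested pool \emph{open} if it contains no infected member of $Q$. Given $(\cF,Q,Y_Q)$, the results of the other pools are known in advance. The open pools thus form a deterministic protocol on the subjects outside $Q$. In this proof, $d_i$ refers to that protocol, so it counts only subjects $j\notin Q$.

For $i\notin Q$, let $\bar d_i=E[d_i\mid\cG,Y_i=0]$, with $\bar d_i=0$ if $\rho_i=1$. Writing $E_i=E[\,\cdot\mid\cF,\ i\notin Q]$, define
\[
z_i=1\{i\in U\}\frac{1-\rho_i}{1+\bar d_i},\qquad f_i=E_i[z_i],\qquad\kappa_i=E_i[\rho_i(1-\rho_i)\bar d_i].
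\]
Note that $E_i[\rho_i]=\mu_i$ and $f_i\le1-\mu_i$.

\emph{Step 1: variance.} Apply Lemma~\ref{lem:var} given $(\cF,Q,Y_Q)$, with $v_i=w_i/(1+o_i+\bar d_i)$. Since $o_i/(1+o_i+\bar d_i)\ge\mu_i/(1+\bar d_i)$,
\begin{equation}\label{eq:step1}
n\Delta_n\ge E[\Var(L\mid\cG)]\ge(1-\delta)\,E\sum_iw_i^2\mu_if_i .
\end{equation}

\emph{Step 2: overlap between pools.} Let $\lambda_t=E[N_t\mid\cG]=\sum_{i\in B_t}\rho_i$. For each $j\notin Q$ who has a private pool, let $t(j)$ index the first one. These pools are distinct and open. By the definition of $d_i$, for any $h\ge1$,
\[
\sum_{i\notin Q}\rho_i(1-Y_i)d_i\le\sum_j\lambda_{t(j)}\le h\sum_{j\notin Q}Y_j+\sum_{t\le T}1\{B_t\text{ open}\}(\lambda_t-h)_+ .
\]
The left side has expectation $(1-\delta)E\sum_i\kappa_i$. The pools and their openness are $\cG$-measurable. By conditional Jensen, the last sum therefore has expectation at most
\[
E\sum_{t\le T}(1-\delta)^{N_t}(N_t-h)_+\le(1-\delta)\,E[T]\,\frac{e^{-\delta(h-1)}}{e\delta},
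\]
where we used $xe^{-\delta x}\le1/(e\delta)$. Taking $h=1+\delta^{-1}\ln(1+\bar t)$ gives
\begin{equation}\label{eq:step2}
1+\frac{E\sum_i\kappa_i}{np}\le\frac{3+\ln(1+\bar t)}\delta .
\end{equation}

\emph{Step 3: information about one subject.} Let $I_i(\delta)$ be the mutual information, in nats, between $Y_i$ and $(\bR,Q,Y_Q)$, given $\cF$ and $i\notin Q$. Then
\[
I_i(\delta)=E_i\Bigl[\rho_i\ln\frac{\rho_i}{\mu_i}\Bigr]+E_i\Bigl[(1-\rho_i)\ln\frac{1-\rho_i}{1-\mu_i}\Bigr],
\]
and the second term is nonnegative by Jensen's inequality. The log-sum inequality gives
\[
E_i\Bigl[\rho_i\ln\frac{\rho_i}{\rho_i+z_i}\Bigr]\ge\mu_i\ln\frac{\mu_i}{\mu_i+f_i}.
\]
If $\rho_i>0$, then $i\in U$, and $\rho_i+z_i$ is a weighted average of $1$ and $1/(1+\bar d_i)$. By convexity, $1/(\rho_i+z_i)\le1+(1-\rho_i)\bar d_i$. Jensen's inequality then yields $E_i[\rho_i\ln(\rho_i+z_i)]\ge-\mu_i\ln(1+\kappa_i/\mu_i)$. Combining these bounds,
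\begin{equation}\label{eq:step3}
I_i(\delta)\ge-\mu_i\ln(\mu_i+f_i)-\mu_i\ln(1+\kappa_i/\mu_i).
\end{equation}

\emph{Step 4: summation.} In both cases of the minimum in \eqref{eq:psi}, $\mu_i+f_i\le m_{s,i}(1+w_i^2f_i/s)$. Insert this in \eqref{eq:step3} and apply Jensen's inequality to the average $(np)^{-1}E\sum_i\mu_i(\cdot)$. With \eqref{eq:step1} and \eqref{eq:step2}, this gives
\begin{equation}\label{eq:step4}
\frac{E\sum_iI_i(\delta)}{np}\ge\frac{\Psi(s)\ln2}p-\ln\frac{1+\Delta_n/(sp)}{1-\delta}-\ln\frac{3+\ln(1+\bar t)}\delta .
\end{equation}

Given $\cF$, the possible values of $\bR$ form a binary prefix code. Hence the mutual information between $(Y_1,\ldots,Y_n)$ and $\bR$ is at most $E[T\mid\cF]\ln2$. Expand it by the chain rule, ordering the subjects by independent uniform labels. When subject $i$ has label $\delta$, the set of earlier subjects has the law of $Q$ given $i\notin Q$. Since the statuses are independent, the corresponding term has mean $I_i(\delta)$. Therefore
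\[
E[T]\ln2\ge\int_0^1E\sum_iI_i(\delta)\,d\delta .
\]
Integrating \eqref{eq:step4}, with $\int_0^1\ln\{\delta(1-\delta)\}\,d\delta=-2$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proc}]
Work in one stratum and drop the index $c$. Apart from a final round, each round either resolves $2^j$ cells with one test or finds a positive cell with at most $j+1$ tests. The asymptotic cost per cell is thus at most $2^{-j}+(j+1)r$. With $x=\log_2(1/r)-j\in[0,1)$, this equals $r\{\log_2(1/r)+1+2^x-x\}\le r\log_2(4/r)$.

With $Y_i$ in place of $\widehat Y_i$, the estimator \eqref{eq:est} is the usual augmented inverse probability weighted estimator. Under (A1)--(A2), that estimator equals $\tau+n^{-1}\sum_i\varphi(O_i)+o_p(n^{-1/2})$ \citep{dml}. It remains to study $\Lambda(\widehat w)$, where $\Lambda(f)=n^{-1/2}\sum_if(\bX_i,A_i)(\widehat Y_i-Y_i)$. Condition on the stratum labels, so that the cells are independent, and write
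\[
\widehat Y_i-Y_i=\bigl\{(1-Y_i)-(1-Z_i)q^{1-k}\bigr\}-(1-Z_i)(\widehat q^{\,1-k}-q^{1-k}).
\]
The term in braces has mean zero given $O_i$, and $\widehat q-q=O_p(n^{-1/2})$. It follows that $\Lambda(\widehat w-w)=O_p(\|\widehat w-w\|_{L_2(P)})=o_p(1)$. The delta method gives $\Lambda(w)=n^{-1/2}\sum_{\rm cells}\xi+o_p(1)$, where, for a cell with members $1,\ldots,k$ and status $Z$,
\begin{equation}\label{eq:xi}
\xi=\xi'-\xi'',\quad
\xi'=\sum_{i=1}^k\{w_i(1-Y_i)-q\bar w\},\quad
\xi''=(1-Z)q^{1-k}\Bigl\{\bar w+\sum_{i=1}^k(w_i-\bar w)\Bigr\}-q\bar w .
\end{equation}
Given $O_i$, both $\xi'$ and $\xi''$ have mean $w_i(1-Y_i)-q\bar w$. So $E[\xi\mid O_i]=0$ for each member $i$. In particular $E[\xi\xi']=0$, and
\begin{align*}
E[\xi^2]&=E[\xi''^2]-E[\xi'^2]
=\bigl\{q^{2-k}(\bar w^2+k\sigma^2)-q^2\bar w^2\bigr\}-k\bigl\{q\sigma^2+q(1-q)\bar w^2\bigr\}\\
&=k\bigl\{\bar w^2\chi(k,q)+\sigma^2(q^{2-k}-q)\bigr\}.
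\end{align*}
For bounded $g$, the sum $\sum_ig(O_i)$ splits into a sum of functions of the stratum labels and a sum of centered cell terms, up to a bounded remainder. The cell terms are uncorrelated with $\xi$. The conditional central limit theorem now verifies the hypothesis of Lemma~\ref{lem:reg}(ii), with the stated variance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
(i) An error-free protocol can simulate assay errors from its seed, so $b\le\widetilde b$.

For the upper bound, use the cells \eqref{eq:k}. Put $u=\min(1,s/w^2)$ and $\ell=\lceil C_1\ln(2/u)\rceil$, and stratify by $\ell$ as well. In each stratum, apply Lemma~\ref{lem:array} to the cells with $r=k_c(1-q_c)$. Use its outputs $\widehat Z$ in place of $Z$, both in $\widehat q_c$ and in \eqref{eq:est}. The preceding proof applies with blocks of cells as the independent units. It adds to \eqref{eq:xi} the term
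\[
(\widehat Z-Z)\,q^{1-k}\Bigl\{\bar w+\sum_i(w_i-\bar w)\Bigr\},
\]
which has mean zero given the cohort. Here $q^{1-k}\le e$, because $k(1-q)\le1$.

By \eqref{eq:kprop}, $k\mu\ge u/2$; also $w^2\le s/u$. As the mesh tends to zero, the added variance is therefore at most
\[
C_0e^2E\Bigl[\frac{\ell\theta_\ell w^2}k\Bigr]\le2C_0e^2s\,E\Bigl[\frac{\mu\ell\theta_\ell}{u^2}\Bigr].
\]
Choose $C_1$, depending only on the assay, so that $2C_0e^2\ell\theta_\ell\le u^2/4$ and $\theta_\ell\le u/4$ for all $u\in(0,1]$. The total excess is then at most $(e-2+1/4)sp<\eps V$. The cost per subject tends to at most $E[\ell(3k\mu+\theta_\ell)/k]\le4E[\mu\ell]$, as required. The last assertion follows from Jensen's inequality and $E[\mu w^2]\le2V$.

(ii) \emph{Upper bound.} Constants may now depend on $P$ and on the assay. Test each subject alone until the log-likelihood ratio in favor of infection exceeds $h$, in which case $F_i=1$, or falls below $-2\ln h$, in which case $F_i=0$. The error probabilities $\alpha=P(F=1\mid Y=0)$ and $\beta=P(F=0\mid Y=1)$ are known. By \citet{wald}, $\alpha\le e^{-h}$ and $\beta\le h^{-2}$, and the expected cost per subject is at most $ph/K+O(\ln h)$.

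Replace the specimens with $F_i=1$ by blanks. Apply Lemma~\ref{lem:array} to the resulting statuses $Z_i=Y_i(1-F_i)$, with $r=h^{-2}$ and with $\ell=O(h)$ such that $\theta_\ell\le e^{-2h}$. This costs $O(1)$ per subject. Put
\[
\widehat Y_i=\widehat Z_i+\frac{1-\beta}{1-\beta-\alpha}(F_i-\alpha).
\]
Given the cohort, $\widehat Y_i$ has mean $\beta Y_i+(1-\beta)Y_i=Y_i$. Moreover,
\[
\widehat Y_i-Y_i=(\widehat Z_i-Z_i)+\Bigl\{\frac{1-\beta}{1-\beta-\alpha}(F_i-\alpha)-Y_iF_i\Bigr\}.
\]
Given the cohort, the terms in braces are independent and centered, with variance $O(\alpha)$. By Lemmas~\ref{lem:array} and~\ref{lem:reg}(ii), the estimator $\widehat\tau$ with these pseudo-outcomes is regular with variance $V+O(e^{-h})$. Take $h=\ln(1/\eps)+O(1)$.

\emph{Lower bound.} We show that there is $c_0>0$ such that, for every $b\ge10/p$,
\begin{equation}\label{eq:noisy}
E[T]\le bn\quad\Longrightarrow\quad\Delta_n\ge c_0\,b^{-4}e^{-Kb/p}.
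\end{equation}
Together with Lemma~\ref{lem:reg}(i), this gives the result.

Let $\psi_t(1)$ and $\psi_t(0)$ be the probabilities of the observed $R_t$ for a truly positive and a truly negative pool. The posterior of the statuses given $D$ is proportional to their prior times $\prod_t\psi_t(1\{N_t>0\})$. Let $\Omega_i$ be the odds of $Y_i=1$ given $D$ and all other statuses. When $Y_i=1$, it equals $o_i$ times the product of $\psi_t(1)/\psi_t(0)$ over the pools private to $i$. Given the cohort and the past, the logarithm of each such factor has mean $K$. Also $E[Y_i/\Omega_i]=E[1-Y_i]\le1$. Since $\ln(1+x)\le\ln x+1/x$,
\begin{equation}\label{eq:odds}
E\sum_iY_i\ln(1+\Omega_i)\le n(Kb+C_2),\qquad C_2=1+\ln(1/\nu).
\end{equation}

Reveal a random set $Q$ as in the proof of Theorem~\ref{thm:finite}, with $\delta=1/b$, and define $\rho_i$, $\lambda_t$ and open pools as there. Let $J_0=\{i\notin Q:\rho_i\ge1/b\}$. On average it contains at least $n(p-2/b)$ infected subjects. Form $J$ by keeping each member of $J_0$ independently with probability $\eta=b^{-4}$, and reveal all statuses outside $J$.

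Call $i\in J$ \emph{isolated} if every pool that contains $i$ and another member of $J$ also contains an infected subject outside $J$. The choice of $J$ uses only revealed information and independent coins. By the product form of the posterior, each isolated status is then conditionally independent of all other statuses, with odds $\Omega_i$. Hence
\begin{equation}\label{eq:iso}
n\Delta_n\ge E\sum_{i\text{ isolated}}\frac{\Omega_i}{(1+\Omega_i)^2}=E\sum_{i\text{ isolated}}\frac{Y_i}{1+\Omega_i}.
\end{equation}

An infected member of $J$ who is not isolated lies in a pool that has at least two members in $J$ and no infected member outside $J$. Average over the choice of $J$. A pool with $N_t\ge2$ accounts for at most $N_t\eta^{N_t}\le2\eta^2$ such subjects. A pool with $N_t=1$ accounts for none unless it is open, and then for at most $\eta^2|B_t\cap J_0|\le\eta^2b\lambda_t$. Furthermore,
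\[
E\sum_{t\le T}1\{B_t\text{ open}\}\lambda_t=E\sum_{t\le T}N_t(1-1/b)^{N_t}\le b\,E[T].
\]
The expected number of these subjects is thus at most $\eta^2(2+b^2)bn\le3\eta n/b$. So the expected number $M$ of isolated infected subjects satisfies $M\ge\eta n(p-5/b)$.

The coins defining $J$ are independent of the cohort and of $D$. By \eqref{eq:odds}, $E\sum_{i\in J}Y_i\ln(1+\Omega_i)\le\eta n(Kb+C_2)$. Jensen's inequality in \eqref{eq:iso} now gives
\[
\Delta_n\ge\frac Mn\exp\Bigl\{-\frac{\eta n(Kb+C_2)}M\Bigr\}\ge\frac{p}{2b^4}\exp\Bigl\{-\frac{Kb+C_2}{p-5/b}\Bigr\},
\]
which implies \eqref{eq:noisy}.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem:reg}
Let $S_n=n^{-1/2}\sum_i\varphi(O_i)$. The following hold for any assay.

(i) If a regular estimator has asymptotic variance $\sigma^2<\infty$, then $\limsup_n\Delta_n\le\sigma^2-V$.

(ii) Suppose $\sqrt n(\widehat\tau-\tau)=S_n+\Xi_n+o_p(1)$. Suppose also that, for each bounded centered $g$, the vector $(S_n,n^{-1/2}\sum_ig(O_i),\Xi_n)$ has a centered normal limit whose last coordinate has variance $v$ and is independent of the others. Then $\widehat\tau$ is regular with limit $N(0,V+v)$.
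\end{lemma}

\begin{proof}
Represent the assay errors by independent uniform variables. On the space carrying these, the seed and the cohort, the log-likelihood ratio of $P_n$ to $P$ is $n^{-1/2}\sum_ig(O_i)-E[g^2]/2+o_p(1)$. Also $\sqrt n\{\tau(P_n)-\tau\}\to E[\varphi g]$. Part (ii) is then Le Cam's third lemma \citep[Chapter 6]{vdv}.

For (i), put $H_n=\sqrt n(\widehat\tau-\tau)$. Pass to a subsequence along which $\Delta_n$ tends to its limit superior and $(S_n,H_n)$ converges in law to some $(S,H)$. The third lemma with $g=h\varphi$, together with regularity, gives $E[He^{hS-h^2V/2}]=E[H]+hV$ for all real $h$. Since $H$ is square integrable and $S$ is normal, we may differentiate at zero. This gives $E[HS]=V$, so $E[(H-S)^2]=\sigma^2-V$.

The difference $S_n-L/\sqrt n$ is $\cF$-measurable. Hence $\Delta_n\le E[\{S_n-f(H_n)\}^2]$ for every bounded continuous $f$. As $S_n^2$ is uniformly integrable, the right side converges to $E[\{S-f(H)\}^2]$. Let $f$ run through truncations of the identity.
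\end{proof}

The next lemma is the basis of Theorems~\ref{thm:diag} and~\ref{thm:finite}. The second-moment identity in its proof is the standard one for a discrete divergence; see \citet{privault}. The structure of pooled tests enters through the cross terms.

\begin{lemma}\label{lem:var}
Let the $Y_i$ be independent Bernoulli variables with means $\mu_i\in(0,1)$, let the $w_i$ be constants, and consider a deterministic error-free protocol. For any functions $v_i$ of $\bR$,
\[
E[\Var(L\mid\bR)]\ge\sum_io_i\,E\Bigl[(1-Y_i)1\{i\in U\}\bigl\{2w_iv_i-(1+o_i+d_i)v_i^2\bigr\}\Bigr].
\]
Moreover, $\sum_io_i\,E[(1-Y_i)1\{i\in U\}d_i]\le2E[T]$.
\end{lemma}

\begin{proof}
Write $y\sim y'$ if the status vectors $y$ and $y'$ produce the same $\bR$. A value of $\bR$ determines the pools tested. Its class consists of the vectors that vanish on every negative pool and on no positive pool. Each class is therefore closed under coordinatewise maxima, and contains every vector lying between two of its members.

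Define $u_i(y)=v_i(\bR(y))$ if flipping $y_i$ preserves the class, and $u_i(y)=0$ otherwise. This function does not depend on $y_i$. When $y_i=0$, it equals $v_i1\{i\in U\}$. Put
\[
\zeta_i=\frac{Y_i-\mu_i}{1-\mu_i},\qquad G=\sum_i\zeta_iu_i .
\]
For any function $f$, the product $f(\bR)u_i$ does not depend on $Y_i$. So $E[G\mid\bR]=0$, and expanding $E[(L-E[L\mid\bR]-G)^2]\ge0$ gives
\[
E[\Var(L\mid\bR)]\ge2E[LG]-E[G^2].
\]
By independence,
\begin{align*}
E[LG]&=\sum_iw_i\mu_iE[u_i]=\sum_iw_io_i\,E[(1-Y_i)1\{i\in U\}v_i],\\
E[\zeta_i^2u_i^2]&=o_iE[u_i^2]=o_i(1+o_i)\,E[(1-Y_i)1\{i\in U\}v_i^2],\\
E[\zeta_i\zeta_ju_iu_j]&=\mu_i\mu_j\,E[\nabla_ju_i\,\nabla_iu_j]\qquad(i\ne j),
\end{align*}
where $\nabla_j$ denotes the value at $y_j=1$ minus the value at $y_j=0$.

Fix all coordinates other than $(y_i,y_j)$, and consider the square with corners $00,10,01,11$. If $\nabla_ju_i\nabla_iu_j\ne0$, then some edge in direction $i$ and some edge in direction $j$ each join equivalent corners. These edges meet, so three corners are equivalent. If $00$ is one of them, the two closure properties make all four equivalent, and both differences vanish. The product is therefore zero outside the event
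\[
\mathcal E_{ij}=\{10\sim11\sim01\not\sim00\},
\]
which depends only on the other coordinates. On $\mathcal E_{ij}$ it equals $v_iv_j$, evaluated on the class of $11$.

At the corner $01$, the event $\mathcal E_{ij}$ says exactly that $i\in U$, that $j$ has a private pool, and that all pools private to $j$ contain $i$. Thus
\begin{equation}\label{eq:di}
(1-Y_i)\sum_{j\ne i}Y_j1\{\mathcal E_{ij}\}=(1-Y_i)1\{i\in U\}d_i .
\end{equation}
Use $v_iv_j\le(v_i^2+v_j^2)/2$, the symmetry of $\mathcal E_{ij}$, and $\mu_i\mu_j=o_iP(Y_i=0,Y_j=1)$. The cross terms then sum to at most $\sum_io_iE[(1-Y_i)1\{i\in U\}d_iv_i^2]$. This proves the first claim.

By \eqref{eq:di}, the sum in the second claim equals $E\sum_{i\ne j}Y_iY_j1\{\mathcal E_{ij}\}$. At the corner $11$, the event $\mathcal E_{ij}$ requires a tested pool whose infected members are exactly $i$ and $j$. Each pool serves at most two ordered pairs.
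\end{proof}

\begin{lemma}\label{lem:array}
Let $\gamma=S_e+S_p-1>0$, and let $\ell$ be a positive integer with $\theta_\ell=e^{-\ell\gamma^2/8}\le1/4$. Consider units with independent statuses $Z_j$, where $P(Z_j=1)\le r\le1$. There is a procedure, acting separately on blocks of a fixed size, with expected cost at most $\ell(3r+\theta_\ell)$ per unit. It returns bounded variables $\widehat Z_j$ whose conditional means, given the statuses and all earlier data, are $Z_j$. If the coefficients $f_j$ depend only on the statuses and earlier data, and $|f_j|\le1$, then over one block
\[
E\Bigl[\Bigl\{\sum_jf_j(\widehat Z_j-Z_j)\Bigr\}^2\Bigr]\le C_0\,\ell\theta_\ell\times(\text{block size}),
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $M=\lceil1/(2r)\rceil$ and arrange a block as $\{1,\ldots,M\}^\ell$. For each of the $\ell$ axes, test every line parallel to it. This takes $\ell/M\le2r\ell$ tests per unit. Set $G_j=1$ if the proportion of positive results among the $\ell$ lines through $j$ exceeds $S_e-\gamma/4$, and $G_j=0$ otherwise.

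If $Z_j=1$, then whatever the other statuses, $G_j=0$ with a known probability $\beta_1$. Hoeffding's inequality gives $\beta_1\le\theta_\ell$. Given only $Z_j=0$, the $\ell$ results are independent. Each is positive with probability at most $S_e-\gamma/2$, because $(M-1)r\le1/2$. So $P(G_j=1)\le r+\theta_\ell$.

Retest each unit with $G_j=1$ alone $\ell$ times, and define $G_j'$ from these results by the same rule. This gives the stated cost. The rule $G_j'$ has false negative probability $\beta_1$ and a known false positive probability $\alpha_1\le\theta_\ell$. Set
\[
\widehat Z_j=\frac{G_j(G_j'-\alpha_1)}{(1-\beta_1)(1-\beta_1-\alpha_1)} .
\]
Given all statuses, $\widehat Z_j$ has mean $Z_j$ and variance $O(\theta_\ell)$. If $Z_j=0$, its error is centered given all results other than its own retests, so it is uncorrelated with every other error. The errors of two positive units are conditionally independent unless the units share a line. A unit shares a line with at most $\ell(M-1)r\le\ell/2$ other positive units on average. Bounding the remaining covariances by the Cauchy--Schwarz inequality completes the proof.
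\end{proof}

\end{document}
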